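# Agnostically Learning Disjunctions Requires Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a streaming algorithm that agnostically learns monotone disjunctions over $\{0,1\}^d$ can save little over storing a training set. For all constants $C,\gamma>0$ there is a constant $\varepsilon>0$ such that learning to excess error $\varepsilon$, in one pass over $d^C$ examples, takes $d^{2-\gamma}$ bits of memory. For $k$-term DNFs of constant width $w$, with $k$ as large as $d^w$, the bound is $kd^{1-\gamma}$. Storing a sample takes $O(kd\log d)$ bits. We also prove a multi-pass bound, at an absolute constant error, for streams of near-minimal length.

Brown, Bun and Smith (COLT 2022) proved bounds for $k$-term 2-DNFs that reach the number of possible terms and decrease inversely with the stream length. Our results show that neither limit is inherent.

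## 1 Introduction

A streaming learner for a sparse model typically keeps one weight for every feature that the model might use. This paper asks whether that much memory is always enough. It is not, even when the model is an OR of input bits.

A learner receives $N$ i.i.d. examples from a distribution $P$ on $\{0,1\}^d\times\{\pm1\}$ and keeps $S$ bits between examples. Its updates may be randomized, time-dependent and computationally unbounded. From its final state it outputs a hypothesis of any form. It *agnostically learns* a class $\mathcal H$ to excess error $\varepsilon$ if, for every $P$, its expected misclassification error is at most $\min_{h\in\mathcal H}\mathrm{err}_P(h)+\varepsilon$. With $\kappa=\log|\mathcal H|$, it can always succeed by storing $O(\kappa/\varepsilon^2)$ examples, which takes $O(d\kappa/\varepsilon^2)$ bits.

Brown, Bun and Smith [BBS22] proved $S=\tilde\Omega(d\kappa\cdot\kappa/N)$ for several natural classes. These include $k$-term 2-DNFs and $k$-sparse linear classifiers over degree-2 features, for $k\le d/2$. Their bound never exceeds the ambient dimension $d^2$ of the feature space, and it falls to the size of the hypothesis once $N\approx d\kappa$. They showed that this decay is real for direct sums of dictators. For their other classes, they left open whether matching algorithms exist on general distributions.

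**Bounds Beyond the Ambient Dimension.** Let $\mathcal H_{d,k,w}$ be the class of ORs of at most $k$ terms, each an AND of at most $w$ input bits. The width $w$ is a constant throughout, and $w=1$ gives disjunctions. Here $\kappa=O(k\log d)$.

**Theorem 1 (Long streams).** *Let $d$ be sufficiently large, $3\le m\le\log d$, $m\le k\le d^w$ and $N\le d^{m/5}$. Every one-pass algorithm that agnostically learns $\mathcal H_{d,k,w}$ to excess error $4^{-m-1}$ from $N$ examples has*
$$S\ \ge\ k\,d^{\,1-O(1/\log\log d)}\cdot N^{-6/m}.$$

Suppose that $k\ge\log d$ and that $\varepsilon\ge d^{-o(1)}$ tends to zero, however slowly. Then Theorem 1 determines the one-pass memory complexity. It is $kd^{1\pm o(1)}$ for all $N$ from $\Theta(\kappa/\varepsilon^2)$ up to $d^{o(\log(1/\varepsilon))}$, a range that extends past every polynomial. This gives $d^{2\pm o(1)}$ for disjunctions, which have $d$ features, and $d^{3\pm o(1)}$ for 2-DNFs, which have $O(d^2)$.

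**Theorem 2 (Fixed error, many passes).** *Let $k\le d^w$ be sufficiently large and $k\le N\le k^{5/4}$. Every $p$-pass algorithm that agnostically learns $\mathcal H_{d,k,w}$ to excess error $2^{-10}$ from $N$ examples has*
$$S\ \ge\ \frac{k\,d^{\,1-O(1/\log\log d)}}{p}\cdot\Big(\frac kN\Big)^{3}.$$

Both theorems hold even if the learner knows the marginal distribution of the features. They also apply to every larger class, such as sparse linear classifiers over features of degree $w$. Theorem 1 thus answers the question of [BBS22] negatively for their two degree-2 classes, at a small constant excess error.

**The Core Problem.** An example has $m$ components. Component $l$ holds a random *context* $u_l\in[n]$ and a random *payload* $x_l\in\{\pm1\}^t$. The secret consists of an index $a_l\in[t]$ and a table $s_l:[n]\to\{\pm1\}$ for each component. The label is a noisy copy of
$$\prod_{l=1}^m x_{l,a_l}\,s_l(u_l).$$
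If the tables were known, this would be a sparse parity problem, with memory threshold about $t$. If the indices were known, it would be a system of sparse equations, with threshold about $n$. We prove that the two thresholds multiply. Yet the problem embeds into disjunctions on only $\max(n,t)^{1+o(1)}$ variables.

**Discussion.** With noiseless labels, $d$ bits suffice to learn a disjunction: delete every variable that is set in a negative example. In the agnostic setting, Theorem 1 rules out one-pass training of a model that is overparametrized by a factor of $d^{1-\gamma}$.

The results have limits. In Theorem 1 the error must shrink as the exponent of $N$ grows, and the best hypothesis on our distributions has error close to $1/2$. We do not know whether a single constant $\varepsilon$ works for all polynomial $N$, or whether Theorem 1 extends to several passes.

**Techniques.** The main step is a general theorem about masking. Take a family of functions that is hard to predict from $\theta$ bits of information about one sample. Add label noise, and multiply the labels by $r$-wise independent signs. We show that learning then requires about $r\theta$ bits.

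The proof runs the algorithm on uniformly random data. It approximates the likelihood ratio of the whole past by that of a list of at most $r$ samples. When the list is full, one sample must be evicted, and noise lets us find one whose eviction has a negligible effect. Any $r$ masks are independent, so the list reveals nothing about the secret function.

For the embedding, [BBS22] use a degree-2 feature for each pair of a subpopulation and a payload position. We let many such pairs share one variable. The pairs that share a variable form an induced matching in a dense graph, which prevents them from interfering.

## 2 Related Work

**Lower Bounds for Natural Models.** The closest work is [BBS22]. Li, Wang and Zhang [LWZ25] extended it to several passes, with the same decay in $N$. Garg et al. [GHPS26] prove multi-pass tradeoffs for planted detection problems. Dagan, Kur and Shamir [DKS19] prove quadratic bounds for linear prediction on worst-case streams. We know of no earlier $d^{1+\Omega(1)}$ bound for learning disjunctions from i.i.d. examples at constant error.

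**Lower Bounds for Long Streams.** Raz's theorem on parities [Raz18] has been extended to sparse parities and sparse equations [KRT17, GRT18, GKR20], which are the two halves of our core problem. Pensia et al. [PGVSV26] prove bounds of the form $d^2/N^{2/m}$ and $dk/N^{2/m}$ for non-Gaussian component analysis. These have the same shape as Theorem 1, but concern continuous testing problems.

The extractor criterion of [GRT18] does not give our result. Fixing all $a_l$, $u_l$, $s_l(u_l)$ and $x_{l,a_l}$ fixes the clean label, and costs each side only $O(m\log(nt))$ bits of entropy. For constant $m$, the criterion therefore yields at most $\tilde O(n+t)$.

**Sources of Our Tools.** Simulating a learner by a short system of equations goes back to [Raz18]. We take the organization of our induction, which forgets before each sample and pays the resulting distance, from Hamoudi, Magniez, Vidick and Wu [HMVW26]. Their forgetting lemma is about subspaces and parities. Ours (Lemma 6) is about raw samples and a general function family.

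That bounded independence plus noise fools small-space tests is due to Haramaty, Lee and Viola [HLV18] and Forbes and Kelley [FK18]. Those results handle about $r$ bits of memory, and Theorem 5 multiplies this by about $\theta$. The graphs we use are due to Alon, Moitra and Sudakov [AMS12], and sharing a channel through induced matchings goes back to [BLM93]. Reducing noisy parity to agnostic learning through a correlated function is standard [KKMS08].

## 3 Task Definitions

Logarithms are binary, and the label $-1$ means "true". The *correlation* of a hypothesis is $\mathbb E[y\,h(x)]=1-2\,\mathrm{err}(h)$. Random signs are *$r$-wise independent* if every set of at most $r$ of them is uniform.

**Definition 3 (Hiding family).** Let $\chi_a:\mathcal Z\to\{\pm1\}$, for $a\in\mathcal A$, be functions of mean zero. Both $\mathcal Z$ and $\mathcal A$ are finite and carry the uniform distribution. The family is *$(\theta,\eta)$-hiding* if every $g:\mathcal Z\to[0,2^\theta]$ with $\mathbb E g\le1$ satisfies
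$$\mathbb E_a\big|\mathbb E_z[g(z)\chi_a(z)]\big|\le\eta .$$

**Definition 4 (Tasks).**

1. *(Task A, Masked Stream.)* Draw $a\in\mathcal A$ uniformly. Independently, draw masks $\sigma\in\{\pm1\}^N$ from a known distribution. Given these, the samples $Z_1,\dots,Z_N$ are independent, and $Z_\tau$ has density $1+\frac12\sigma_\tau\chi_a$ on $\mathcal Z$. Let $P_a$ be the law of the algorithm's final state given $a$. Let $P_0$ be its law on the *null stream* of independent uniform samples. The *advantage* of the algorithm is $\mathbb E_a\,\mathrm{TV}(P_a,P_0)$.

2. *(Task B, Core Problem.)* Draw $a\in[t]^m$ and tables $s_1,\dots,s_m:[n]\to\{\pm1\}$ uniformly. An example consists of uniform $u\in[n]^m$ and $x\in\{\pm1\}^{m\times t}$. Its label is $\prod_l x_{l,a_l}s_l(u_l)$, flipped with probability $1/4$. The algorithm sees $N$ examples and outputs a predictor $h(u,x)\in[-1,1]$. In the *diagonal variant*, $a$ is uniform over the $t$ tuples with $a_1=\dots=a_m$.

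## 4 Lower Bounds for the Masked Stream Task

**Theorem 5.** *Let the family be $(\theta,\eta)$-hiding and the masks $r$-wise independent. Let $L\ge\log N$ be a positive integer with*
$$\theta\ \ge\ 4LS/r+16L^2. \tag{1}$$
*Then every one-pass algorithm for Task A with $S$ bits of memory has advantage at most $N^2L\eta+N2^{-L}$.*

The proof rests on the next lemma, proved in Appendix B. A state with far fewer than $r\theta$ bits knows little about a typical one of $r$ samples. It may still determine each sample *given the others*, as their XOR does. The lemma shows that this obstruction disappears once a random half of the others is erased. Label noise supplies the erasures.

**Lemma 6 (Eviction).** *Assume (1) and a $(\theta,\eta)$-hiding family. Let $X\in\mathcal Z^r$ and $V$ be jointly distributed. Suppose that $V$ takes at most $2^{S+rL}$ values, and that $\Pr[V=v,X=x]\le|\mathcal Z|^{-r}$ for all $v,x$. Then there is a function $J=J(V,X)\in[r]$ such that, for an independent uniformly random set $T\subseteq[r]$,*
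$$\sum_{j=1}^r\ \mathbb E_{a,T}\,\mathbb E\,\Big|\,\mathbb E\big[\mathbf 1\{J=j\}\,\chi_a(X_j)\ \big|\ V,X_{T\setminus j}\big]\Big|\ \le\ rL\eta+4\cdot2^{-L}. \tag{2}$$

*Proof of Theorem 5.* Run the algorithm on the null stream. Write $M_\tau$ for its states and $\mathbb E_0$ for expectation in this experiment.

We define random lists of times inductively. Set $\Lambda_0=\emptyset$ and $\Lambda_\tau^+=\Lambda_{\tau-1}\cup\{\tau\}$. If $|\Lambda_\tau^+|<r$, set $\Lambda_\tau=\Lambda_\tau^+$. Otherwise let $V=(M_\tau,\Lambda_\tau^+)$, and let $X$ be the $r$ listed samples in order of arrival. The variable $V$ takes at most $2^SN^r$ values. Each value specifies $r$ fixed times, so $\Pr[V=v,X=x]\le|\mathcal Z|^{-r}$. We obtain $\Lambda_\tau$ by deleting the $J$-th element of $\Lambda_\tau^+$, with $J$ given by Lemma 6. The lists depend on neither $a$ nor $\sigma$.

For fixed $a$ and $\sigma$, put $\rho_i=1+\frac12\sigma_i\chi_a(Z_i)$. Define vectors indexed by memory states:
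$$R_\tau(\cdot)=\mathbb E_0\Big[\mathbf 1\{M_\tau=\cdot\}\prod_{i\le\tau}\rho_i\Big],\qquad Q_\tau(\cdot)=\mathbb E_0\Big[\mathbf 1\{M_\tau=\cdot\}\prod_{i\in\Lambda_\tau}\rho_i\Big].$$
Define $Q_\tau^+$ in the same way from $\Lambda_\tau^+$. The vector $R_\tau$ is the true law of the state given $(a,\sigma)$, so $\mathbb E_\sigma R_N=P_a$. Every list has at most $r$ elements, so $\mathbb E_\sigma Q_N=P_0$.

Let $K_\tau$ be the stochastic matrix of step $\tau$ given $(a,\sigma)$. The sample and coins of that step are independent of the past. Hence $R_\tau=R_{\tau-1}K_\tau$ and $Q_\tau^+=Q_{\tau-1}K_\tau$. Stochastic matrices do not increase $\ell_1$ distance, and $R_0=Q_0$, so
$$\|P_a-P_0\|_1\le\mathbb E_\sigma\|R_N-Q_N\|_1\le\sum_{\tau=1}^N\mathbb E_\sigma\|Q_\tau^+-Q_\tau\|_1. \tag{3}$$

Consider a step with an eviction. For each value $v$ of $V$, write $\sigma^v_1,\dots,\sigma^v_r$ for the masks at its listed times. The triangle inequality gives
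$$\|Q_\tau^+-Q_\tau\|_1\le\frac12\sum_{v,j}\Big|\mathbb E_0\Big[\mathbf 1\{V=v,J=j\}\,\chi_a(X_j)\prod_{i\ne j}\big(1+\tfrac12\sigma^v_i\chi_a(X_i)\big)\Big]\Big|.$$
The product equals $\mathbb E_T\,G_T$, where $G_T=\prod_{i\in T\setminus j}(1+\sigma_i^v\chi_a(X_i))$. For fixed $v,a,\sigma,T$, this is a nonnegative function of $X_{T\setminus j}$. The $(v,j)$ summand is therefore at most
$$\mathbb E_T\,\mathbb E_0\Big[\mathbf 1\{V=v\}\;G_T\;\big|\mathbb E_0[\mathbf 1\{J=j\}\chi_a(X_j)\mid V,X_{T\setminus j}]\big|\Big].$$
Only $G_T$ depends on $\sigma$, and $\mathbb E_\sigma G_T=1$. By (2),
$$\mathbb E_{a,\sigma}\|Q_\tau^+-Q_\tau\|_1\le\tfrac12\big(rL\eta+4\cdot2^{-L}\big).$$
Evictions occur only if $r\le N$. Substituting into (3) and halving proves the theorem. ∎

For short streams, a different argument handles many passes. It uses a direct sum over $a$ and is given in Appendix B.

**Theorem 7.** *Suppose that the signs $(\chi_a(Z))_{a\in\mathcal A}$ are independent for uniform $Z$. Let the masks be $4j$-wise independent, and assume $B:=\lceil N/j\rceil\le j/4$. Then every $p$-pass algorithm for Task A with $S$ bits of memory has advantage at most*
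$$\frac{4pBS}{j|\mathcal A|}+\frac{8B}{j}+B2^{-j/4}.$$

## 5 Lower Bounds for the Core Problem

Once all contexts in the stream are fixed, Task B becomes Task A with masks $\sigma_\tau=\prod_l s_l(u_{\tau,l})$. Random contexts make these masks $r$-wise independent for $r\approx n/N^{2/m}$, and hypercontractivity shows that sparse parities are hiding. Appendix C combines these facts with Section 4 to prove the following.

**Theorem 8.** *Let $m\ge3$, $L=\lceil\log N\rceil+3m$ and $t\ge2^{12}L^3N^{4/m}$. A one-pass algorithm for Task B with*
$$S\le\frac{nt}{2^{17}L^2N^{6/m}}$$
*has expected correlation at most $2\cdot8^{-m}$.*

**Theorem 9.** *Let $m=4$, let $n$ and $t$ be sufficiently large, and let $n\le N\le n^{1.3}$. A $p$-pass algorithm for the diagonal variant with expected correlation at least $2^{-9}$ has $S=\Omega\big(tn^4/(pN^3)\big)$.*

Appendix D shows that the exponent $6/m$ is correct for this problem up to a constant factor. Appendix E derives Theorems 1 and 2.

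## A Preliminaries

We use two standard facts; see [OD14].

**Fact 10 (Hypercontractivity).** If $F$ is a polynomial of degree $m$ in independent uniform signs and $q\ge2$, then $\|F\|_q\le(q-1)^{m/2}\|F\|_2$.

**Fact 11 (Margulis–Russo).** Let $I_p\subseteq[r]$ contain each element independently with probability $p$. For every real function $h$ on subsets of $[r]$,
$$\frac{d}{dp}\,\mathbb E\,h(I_p)=\sum_j\mathbb E\,[h(I_p\cup j)-h(I_p\setminus j)].$$

For $F:\{\pm1\}^N\to\mathbb R$, define the noise operator by
$$\mathsf TF(\sigma)=\mathbb E_z\Big[F(z)\prod_\tau\big(1+\tfrac12\sigma_\tau z_\tau\big)\Big]=\sum_{I}2^{-|I|}\hat F(I)\prod_{\tau\in I}\sigma_\tau .$$
The next lemma follows from the decomposition of [FK18]. We include its short proof.

**Lemma 12.** *Split $[N]$ into $B$ blocks of size at most $j$. Let $F=\prod_bf_b$, where $f_b$ depends only on block $b$ and takes values in $[0,1]$. If $\sigma$ is $4j$-wise independent, then $|\mathbb E_\sigma\mathsf TF(\sigma)-\mathbb EF|\le B2^{-j}$.*

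*Proof.* The terms of $\mathsf TF$ of degree less than $j$ have total expectation $\mathbb EF$. Group the other terms by the first $b$ such that they contain at least $j$ variables from blocks $1,\dots,b$.

Group $b$ sums to $H_b\prod_{b'>b}\mathsf Tf_{b'}$, where $H_b$ consists of terms of $\mathsf T(f_1\cdots f_b)$ with degree in $[j,2j)$. The expectation of $H_b^2$ under $\sigma$ equals its uniform expectation, which is at most $4^{-j}$ by Parseval. Since $0\le\mathsf Tf_{b'}\le1$, each group contributes at most $2^{-j}$ in absolute value. ∎

## B Proofs for Section 4

*Proof of Lemma 6.* For $(v,x)$ in the support of $(V,X)$ and $I\subseteq[r]$, define
$$h(I)=\log\big(|\mathcal Z|^{|I|}\Pr[X_I=x_I\mid V=v]\big),$$
$$h(j\mid I)=h(I\cup j)-h(I\setminus j)=\log\big(|\mathcal Z|\Pr[X_j=x_j\mid V=v,\,X_{I\setminus j}=x_{I\setminus j}]\big).$$
We view these as functions of $(V,X)$. Summing over the support shows that $\mathbb E\,2^{-h(I)}\le1$ and $\mathbb E\,2^{-h(j\mid I)}\le1$. By hypothesis $2^{h([r])}\le1/\Pr[V=v]$, so $\mathbb E\,2^{h([r])}\le2^{S+rL}$.

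*Choosing $J$.* Let $p_0=2^{-1/L}$, so that $1-p_0\ge1/(2L)$. Let $U$ be the random set $I_p$, with $p$ uniform in $[p_0,1]$. Write $\alpha^{\pm}=\max(\pm \alpha,0)$. Call $(v,x)$ *typical* if
$$h([r])\le S+rL+L,\qquad \mathbb E_{I_{p_0}}h(I_{p_0})\ge-L,\qquad \frac1r\sum_j\mathbb E_U\,h(j\mid U)^-\le L+1 .$$
Each condition fails with probability at most $2^{-L}$. This follows from the three moment bounds by Jensen's and Markov's inequalities. For the third condition we also use $2^{\alpha^-}\le1+2^{-\alpha}$.

Fix a typical pair. Integrating Fact 11 over $[p_0,1]$ gives
$$\sum_j\mathbb E_U\,h(j\mid U)=\frac{h([r])-\mathbb E_{I_{p_0}}h(I_{p_0})}{1-p_0}\le2L(S+rL+2L).$$
Adding the negative parts and applying (1), we get
$$\frac1r\sum_j\mathbb E_U\,h(j\mid U)^+\le\frac{2LS}{r}+8L^2\le\frac\theta2 .$$
Hence some $j$ satisfies $\Pr_U[h(j\mid U)>\theta]\le1/2$. Let $J$ be the least such $j$. On atypical pairs, set $J=1$.

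*Amplifying the probability $1/2$.* We couple $T$ with $L$ independent copies of $U$. Draw $\xi_{i,e}\in[0,1]$ and $p_e\in[p_0,1]$ uniformly, for $i\in[r]$ and $e\in[L]$. All are independent of each other and of $(V,X)$. Put
$$U_e=\{i:\xi_{i,e}\le p_e\},\qquad T=\{i:\xi_{i,e}\le p_0\text{ for all }e\}.$$
Since $p_0^L=1/2$, the set $T$ is uniform. Moreover $T\subseteq U_e$ for every $e$.

Given these sets, partition the event $\{J=j\}$ as follows. Let $E_{j,e}$ be the part on which $e$ is the first index with $h(j\mid U_e)\le\theta$. Let $E_{j,\infty}$ be the part on which there is no such index. For a typical pair, this last case has probability at most $2^{-L}$ over the sets. So the events $E_{j,\infty}$ together contribute at most $4\cdot2^{-L}$ to the left side of (2).

*Bounding the other parts.* Fix the sets, an index $j$, and $e\le L$. Since $T\subseteq U_e$, Jensen's inequality gives
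$$\mathbb E\big|\mathbb E[\mathbf 1_{E_{j,e}}\chi_a(X_j)\mid V,X_{T\setminus j}]\big|\le\mathbb E\big|\mathbb E[\mathbf 1_{E_{j,e}}\chi_a(X_j)\mid V,X_{U_e\setminus j}]\big|.$$
Fix the values of $V$ and $X_{U_e\setminus j}$. The inner expectation on the right is $\mathbb E_z[g(z)\chi_a(z)]$, where
$$g(z)=|\mathcal Z|\Pr[E_{j,e},\,X_j=z\mid V,X_{U_e\setminus j}].$$
This function does not depend on $a$, and $\mathbb Eg\le1$. The fixed values together with $z$ determine $h(j\mid U_e)$. We have $g(z)\le2^{h(j\mid U_e)}$, and $g(z)=0$ whenever $h(j\mid U_e)>\theta$. Thus $g\le2^\theta$.

By the hiding property, each pair $(j,e)$ contributes at most $\eta$ to (2). There are $rL$ such pairs. ∎

*Proof of Theorem 7.* Split the stream into $B$ consecutive blocks of length at most $j$. Let $\Pi$ record the state at the end of every block in every pass, so that $H(\Pi)\le pBS$. On the null stream, the strings $Y^a=(\chi_a(Z_\tau))_{\tau\le N}$ are independent and uniform. Therefore
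$$\mathbb E_a\,I(\Pi;Y^a)\le pBS/|\mathcal A|. \tag{4}$$

Fix $a$ and a transcript $\pi$ of positive null probability. Given the stream, the probability of $\pi$ is a product with one factor for each block. Averaging each block conditionally on its part of $Y^a$ preserves this form. So
$$\Pr\nolimits_0[\Pi=\pi\mid Y^a=z]=\Pr\nolimits_0[\Pi=\pi]\cdot F(z),\qquad F=\prod_bf_b,$$
where each $f_b\ge0$ depends only on block $b$ and has mean one. Given $(a,\sigma)$, the probability of $\pi$ is $\Pr_0[\Pi=\pi]\cdot\mathsf TF(\sigma)$.

Define the level of block $b$ by $\ell_b(z)=\max(0,\lceil\log f_b(z)\rceil)$. Split $F$ according to the vector of levels, and discard the pieces with $\sum_b\ell_b>j/4$. These pieces are nonnegative. At most $2^{B+j/4}\le2^{j/2}$ pieces remain. Each is a product of the form in Lemma 12, scaled by at most $2^{j/4}$. Hence
$$\mathbb E_\sigma\mathsf TF(\sigma)\ \ge\ 1-\Pr\nolimits_0\Big[\sum_b\ell_b(Y^a)>j/4\ \Big|\ \Pi=\pi\Big]-B2^{-j/4}.$$
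Averaging over $\pi$ gives
$$\mathrm{TV}(P_a,P_0)\le\Pr\nolimits_0\Big[\sum_b\ell_b(Y^a)>j/4\Big]+B2^{-j/4}.$$

Now $\mathbb E_0\sum_b\log f_b(Y^a)=I(\Pi;Y^a)$. Also $\mathbb E_0(\log f_b(Y^a))^-\le1$, because $\alpha\log(1/\alpha)\le1$ on $[0,1]$. Thus $\mathbb E_0\sum_b\ell_b(Y^a)\le I(\Pi;Y^a)+2B$. Markov's inequality and (4) complete the proof. ∎

## C Proofs for Section 5

Let $\mathcal Z=\{\pm1\}^{m\times t}\times\{\pm1\}$ and $\chi_a(x,y)=y\prod_lx_{l,a_l}$. The index set $\mathcal A$ is $[t]^m$ or its diagonal, according to the variant.

**Lemma 13.** *For $\mathcal A=[t]^m$ and $\theta\ge2$, this family is $\big(\theta,\,2(\theta/t)^{m/2}\big)$-hiding.*

*Proof.* Given $g$, let $\phi_a\in\{\pm1\}$ be the sign of $\mathbb E[g\chi_a]$, and let $F=t^{-m}\sum_a\phi_a\chi_a$. Then $\|F\|_2=t^{-m/2}$, and $yF$ has degree $m$. Hölder's inequality and Fact 10 give
$$\mathbb E_a\big|\mathbb E[g\chi_a]\big|=\mathbb E[gF]\le\|g\|_\infty^{1/\theta}\,\|g\|_1^{1-1/\theta}\,\|F\|_\theta\le2(\theta/t)^{m/2}.\qquad∎$$

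**Lemma 14.** *Suppose that every $p$-pass algorithm with $S$ bits has advantage at most $\alpha$ on Task A whenever the masks are $r$-wise independent. Then every such algorithm for Task B has expected correlation at most $\frac12(\alpha+|\mathcal A|^{-1/2}+\zeta)$, where*
$$\zeta=\sum_{2\le i\le r,\ i\text{ even}}\binom Ni\Big(\frac in\Big)^{im/2}.$$

*Proof.* Condition on the $N$ context tuples, which are independent of the secret. The masks $\sigma_\tau=\prod_ls_l(u_{\tau,l})$ are $r$-wise independent unless there is a nonempty set of at most $r$ times on which, in every component, each context occurs an even number of times.

Such a set has even size $i$. In one component, its times can be paired in at most $i^{i/2}$ ways. A given pairing matches equal contexts with probability $n^{-i/2}$. The components are independent, so $r$-wise independence fails with probability at most $\zeta$.

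Fix contexts for which it holds. The pairs $(x_\tau,y_\tau)$ now form an instance of Task A. Whatever the tables are, the correlation of a predictor $h$ is at most $\frac12\psi(h,a)$, where
$$\psi(h,a)=\mathbb E_u\Big|\mathbb E_x\Big[h(u,x)\prod_lx_{l,a_l}\Big]\Big|\in[0,1].$$
For every $h$, Bessel's inequality gives $\mathbb E_a\psi(h,a)\le|\mathcal A|^{-1/2}$. On the null stream the output is independent of $a$. Passing to the real stream changes $\mathbb E\,\psi$ by at most $\alpha$. ∎

*Proof of Theorem 8.* Set
$$r=\max\Big(1,\Big\lfloor\frac n{64N^{2/m}}\Big\rfloor\Big)\ge\frac n{128N^{2/m}},\qquad\theta=\frac t{128\,L\,N^{4/m}}.$$
The hypotheses give $\theta\ge32L^2$ and $S\le r\theta/(8L)$, so (1) holds. With $\eta$ from Lemma 13,
$$N^2L\eta=(2L)^{1-m/2}\,8^{-m}\le8^{-m},\qquad N2^{-L}\le8^{-m}.$$
By Theorem 5, Lemma 14 applies with $\alpha=2\cdot8^{-m}$.

If $r=1$, then $\zeta=0$. Otherwise $N(r/n)^{m/2}\le8^{-m}$, so $\zeta\le\sum_{i\ge2}8^{-mi}\le8^{-m}$. Finally, $|\mathcal A|^{-1/2}=t^{-m/2}\le8^{-m}$. The expected correlation is at most $\frac12\cdot4\cdot8^{-m}$. ∎

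*Proof of Theorem 9.* On the diagonal, the $t$ signs $\chi_a(x,y)$ involve disjoint payload bits, so they are independent. Set $j=\lfloor n^2/(400N)\rfloor$ and $r=4j$. Using $\binom Ni\le(eN/i)^i$,
$$\zeta\le\sum_{i\ge2,\ i\text{ even}}(e/100)^i<2^{-10}.$$
We have $j=\Omega(n^{0.7})$, $B\le2N/j$ and $B/j=O(N^3/n^4)=O(n^{-0.1})$. For large $n$ and $t$, Theorem 7 therefore applies, and $t^{-1/2}+8B/j+B2^{-j/4}\le2^{-10}$.

Lemma 14 now gives $2^{-8}\le2^{-9}+4pBS/(jt)$. Hence $S\ge2^{-12}\,tj^2/(pN)=\Omega\big(tn^4/(pN^3)\big)$. ∎

## D An Upper Bound for the Core Problem

Fix $m$, and split $[t]$ into $g$ nearly equal intervals. For each of the $g^m$ ways to choose one interval per component, store $O(n+\log t)$ fresh examples, keeping only the chosen payload bits. Test every secret whose indices lie in those intervals. Output the first whose clean labels agree with at least $5/8$ of the stored labels.

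By Hoeffding's inequality and a union bound over the $t^m2^{mn}$ secrets, with high probability every estimate is accurate to within $1/16$. In that case the true secret passes its test, and the output has correlation at least $1/8$.

The algorithm uses $\tilde O(nt/g)$ bits and $\tilde O(ng^m)$ examples. So for Task B, memory does decay at least as fast as $(n/N)^{1/m}$, up to logarithmic factors, until it reaches $\tilde O(n)$.

## E From the Core Problem to Agnostic Learning

We need the following form of the construction in [AMS12].

**Lemma 15.** *Let $C\ge2$ and $q\ge2C^4$ be integers, and let $t=C^q$. There is a set $G\subseteq[t]\times[t]$ of density at least $1/2$, and a coloring $\mathrm{col}$ of $G$ with at most $16^qt$ colors, with the following property. If $(v,a)$ and $(v',a')$ are distinct elements of $G$ of the same color, then $(v,a')\notin G$.*

*Proof.* Identify $[t]$ with $\{0,\dots,C-1\}^q$. For uniform $v$ and $a$, let $\mu$ be the mean of $\|v-a\|_2^2$. Its variance is at most $qC^4/4$. By Chebyshev's inequality, the set
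$$G=\big\{(v,a):\ \big|\,\|v-a\|_2^2-\mu\,\big|\le q/2\big\}$$
has density at least $1-C^4/q\ge1/2$.

An integer vector of squared length at most $q$ has $\ell_1$ norm at most $q$. There are at most $2^q\binom{2q}q\le8^q$ such vectors. So we can greedily choose a map $\phi:[t]\to[8^q]$ that separates any two distinct points at squared distance at most $q$. Set $\mathrm{col}(v,a)=(v+a,\phi(v))$. This uses at most $(2C)^q8^q=16^qt$ colors.

Take two distinct elements of $G$ of the same color. Then $v+a=v'+a'$ and $v\ne v'$, so $\|v-v'\|_2^2>q$. By the parallelogram law,
$$\|v-a'\|_2^2=\tfrac12\|v-a\|_2^2+\tfrac12\|v'-a'\|_2^2-\|v-v'\|_2^2<\mu-q/2.\qquad∎$$

**Lemma 16.** *Take $t,q$ as in Lemma 15, and suppose that $n\le t^w$, $mn\le k$ and $m(w+1)16^qt\le d$. An agnostic learner for $\mathcal H_{d,k,w}$ with excess error $4^{-m-1}$ yields an algorithm for either variant of Task B with expected correlation at least $4^{-m}/2$. The memory, stream length and number of passes are unchanged.*

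*Proof.* Identify the contexts with $n$ tuples $u=(i_1,\dots,i_{w-1},\bar u)\in[t]^w$. Choose the tuples whose last coordinates index the largest rows of $G$. Then $(\bar u,a)\in G$ with probability at least $1/2$, for a uniform context $u$ and a uniform $a\in[t]$.

*Encoding.* Encode component $l$ of an example by two kinds of variables.

- The address variables give one-hot encodings of the first $w-1$ coordinates of $u_l$. There are none when $w=1$.
- For each color $c$ and sign $b$, there is a variable $\xi_{l,c,b}$. It equals 1 exactly when some $a'$ satisfies $(\bar u_l,a')\in G$, $\mathrm{col}(\bar u_l,a')=c$ and $x_{l,a'}=b$.

Pad with zeros to length $d$, and keep the label. The distribution of the features does not depend on the secret. We run the learner on the encoded examples and compose its hypothesis with the encoding.

*A good hypothesis.* Given the secret, we define a DNF $f$ with at most $mn$ terms. It has one term for each component $l$ and context $u$ with $(\bar u,a_l)\in G$. That term is the AND of the $w-1$ address variables for $u$ in component $l$ and the variable
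$$\xi_{l,\ \mathrm{col}(\bar u,a_l),\ -s_l(u)}.$$

Suppose that an example has $(\bar u_l,a_l)\in G$ and satisfies the term for $(l,u)$. Then $(\bar u,a_l)$ has the same color as some $(\bar u_l,a')\in G$ with $x_{l,a'}=-s_l(u)$. If these two pairs were distinct, Lemma 15 would give $(\bar u_l,a_l)\notin G$. So $\bar u=\bar u_l$ and $a'=a_l$, and the address variables force $u=u_l$. It follows that component $l$ satisfies a term exactly when $b_l:=x_{l,a_l}s_l(u_l)$ equals $-1$.

*Its correlation.* Condition on the contexts of the example. If $(\bar u_l,a_l)\in G$ for every $l$, then
$$f=2\prod_l\frac{1+b_l}2-1 .$$
The $b_l$ are independent uniform signs, and $\mathbb E[y\mid b]=\frac12\prod_lb_l$. So the conditional correlation is $2^{-m}$.

If instead $(\bar u_l,a_l)\notin G$ for some $l$, then the encoding omits the bit $x_{l,a_l}$. The label is then uniform given the features, and the conditional correlation is zero.

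Over a random secret and example, the first case has probability at least $2^{-m}$. This follows from independence, or from Jensen's inequality in the diagonal variant. Thus $f$ has expected correlation at least $4^{-m}$. The learner loses at most $2\cdot4^{-m-1}$ of this. ∎

*Proof of Theorems 1 and 2.* For Theorem 2, set $m=4$. Let $C=\lfloor(\log d)^{1/5}\rfloor$, and let $q$ be the largest integer with $m(w+1)(16C)^q\le d$. Then $q=\Theta(\log d/\log\log d)$, which exceeds $2C^4$ for large $d$. By the maximality of $q$,
$$t=C^q\ge\frac{d}{m(w+1)16^{q+1}C}=d^{\,1-O(1/\log\log d)}.$$
Let $n=\min(\lfloor k/m\rfloor,t^w)$. Since $k\le d^w$, we have $n\ge k\,d^{-O(1/\log\log d)}$. Lemma 16 turns the learner into an algorithm for Task B with expected correlation at least $4^{-m}/2$.

For Theorem 1, we have $N^{4/m}\le d^{4/5}$ and $L=O(\log^2d)$, so $t$ meets the hypothesis of Theorem 8. Since $4^{-m}/2>2\cdot8^{-m}$ for $m\ge3$, that theorem gives
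$$S>\frac{nt}{2^{17}L^2N^{6/m}}\ge k\,d^{\,1-O(1/\log\log d)}\,N^{-6/m}.$$

For Theorem 2, we have $k^{1-o(1)}\le n\le k$, so $n\le N\le n^{1.3}$ for large $k$. Theorem 9 gives
$$S=\Omega\Big(\frac{tn^4}{pN^3}\Big)\ge\frac{k\,d^{\,1-O(1/\log\log d)}}p\Big(\frac kN\Big)^3.\qquad∎$$
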